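# Strategy Logic, Public Actions, and Hyperproperties

Claude

*Autonomous unpublished manuscript*

## Abstract

Beutner and Finkbeiner encoded model-checking instances of strategy logic with imperfect information (SL$_{ii}$) and of Hyper Strategy Logic (HyperSL) into each other. Their encoding of HyperSL replaces the system by a self-composition, so it does not tell us which hyperproperties SL$_{ii}$ can state about the system itself. We answer this question for action-recording game structures over a fixed signature with at least two agents, two actions, and one ordinary proposition. Suppose that SL$_{ii}$ may use at least two different observations, each revealing the actions of some set of agents. Call an agent *public* if all of these observations reveal its actions. We show that SL$_{ii}$ is then exactly as expressive as the fragment of HyperSL that only compares executions on which the public agents act alike. The translations neither change the system nor depend on it, and they use no nested state formulas. Expressiveness is thus determined by the set of public agents, and it strictly decreases as this set grows. If no agent is public, SL$_{ii}$ and HyperSL both coincide with full second-order logic on the tree of histories.

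## 1 Introduction

Strategy logic (Mogavero et al. 2014) specifies multi-agent systems by quantifying over the strategies of their agents. Two of its extensions let a specification connect different executions. In SL$_{ii}$ (Berthon et al. 2017), the connection is implicit: a strategy must act uniformly on histories that it cannot tell apart. In HyperSL (Beutner and Finkbeiner 2024), it is explicit: one temporal formula reads several plays in lockstep.

**Encoding Instances.** Beutner and Finkbeiner (2025) relate the two logics by translating pairs of a system and a formula. To simulate $m$ paths, they run $m$ copies of the system and let each strategy observe one copy. The result is a statement about a different system with different agents. This leaves open how much of the simulation is due to imperfect information and how much is due to the copies.

**Expressing Properties.** We ask which hyperproperties a given set of observations can express when the system stays as it is. Consider the HyperSL sentence

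$$\forall \vec x.\,\forall \vec y.\ \big(\mathit{sync}_B \to \mathsf G\,(p_\pi\leftrightarrow p_{\pi'})\big)[\pi:\vec x,\ \pi':\vec y],$$

where $\mathit{sync}_B$ says that the agents in $B$ act identically on both plays. It is a form of observational determinism: the output $p$ depends only on the actions of $B$. An equivalent SL$_{ii}$ sentence has to compare two plays although each of its temporal formulas sees only one. It also has no spare agent or proposition in which to store the other play.

**The Role of Public Actions.** We work with action-recording structures over a fixed signature with at least two agents, two actions, and one ordinary proposition. Let $O$ be a set of at least two observations, each revealing the actions of a set of agents. Let $C$ be the set of agents revealed by all of them. We prove the following.

1. SL$_{ii}$ with observations $O$ is as expressive as the fragment of HyperSL in which every comparison of plays is guarded by $\mathit{sync}_C$. If at least two agents lie outside $C$, both are as expressive as monadic second-order logic with the common-knowledge relation (Theorem 1).
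2. Every additional public agent strictly reduces the expressive power (Corollary 1).
3. If $C=\emptyset$, we obtain all of HyperSL, which in turn equals full second-order logic on the tree of histories (Theorem 3).

We also allow observations that reveal ordinary propositions, and determine exactly which sets of them capture HyperSL (Theorem 4).

The main idea is to quantify over behaviors that can be implemented under *every* observation in $O$. Such behaviors ignore all non-public agents. We can therefore exchange the strategy of one non-public agent without disturbing the others, and use this agent to carry data from one play to another.

## 2 Preliminaries

We fix agents $\mathit{Agts}=\{1,\dots,n\}$ with $n\ge2$, a finite set of actions $\mathbb A\supseteq\{0,1\}$, and a finite non-empty set $P$ of ordinary propositions. The set $\mathit{AP}$ consists of $P$ and the propositions $\langle i,\alpha\rangle$ for $i\in\mathit{Agts}$ and $\alpha\in\mathbb A$. We write $D=\mathbb A^{\mathit{Agts}}$ for the set of action profiles, and $\mathbf 0,\mathbf 1\in D$ for the profiles in which everyone plays $0$ or $1$.

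**Concurrent Game Structures.** A CGS $\mathcal G=(S,s_0,\mathbb A,\kappa,L)$ has a finite state set $S$, an initial state $s_0$, transitions $\kappa:S\times D\to S$, and labels $L:S\to2^{\mathit{AP}}$. All our CGSs are *action recording*: $\langle i,\alpha\rangle\in L(\kappa(s,d))$ iff $d(i)=\alpha$. Both theorems of Beutner and Finkbeiner (2025) make this assumption as well.

Finite paths from $s_0$ then correspond bijectively to *histories* $h\in D^*$. The label of a history is the label of the state it reaches. A strategy is a function $D^*\to\mathbb A$, and a strategy profile determines a play in $D^\omega$. Steps are numbered from $0$. A strategy is *oblivious* if it depends only on the length of the history.

We write $h|_B\in(\mathbb A^B)^*$ for the projection of $h$ to the agents in $B$, and $h|_{-i}$ for the projection to all agents but $i$. Projections preserve length, even if $B=\emptyset$.

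**Observations.** An observation is a set $o\subseteq\mathit{Agts}\cup P$. Two states look alike under $o$ if their labels agree on $o\cap P$ and on all $\langle i,\alpha\rangle$ with $i\in o$. We write $h\sim_o h'$ if the two histories have equal length and their states look alike at every position. An *$o$-strategy* is constant on the classes of $\sim_o$. We call $o$ *pure* if $o\subseteq\mathit{Agts}$. In this case, $h\sim_o h'$ iff $h|_o=h'|_o$.

**Definition 1.** For a non-empty set $O$ of observations, let $C(O)$ be the intersection of its pure members, or $\mathit{Agts}$ if there are none. Agents in $C(O)$ are *public*, and the others are *hidden*. The set $O$ is *admissible* if every $o\in O$ contains $C(O)$ and some $o\in O$ contains a hidden agent.

A set of pure observations is admissible iff it has at least two members. For admissible $O$, the relation $\sim_{C(O)}$ is the transitive closure of $\bigcup_{o\in O}\sim_o$, that is, the common-knowledge relation.

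**SL$_{ii}$.** We use the logic without nested state formulas. The formulas of SL$_{ii}[O]$ are

$$\varphi::=\psi\mid\varphi\land\varphi\mid\varphi\lor\varphi\mid\exists x^o.\varphi\mid\forall x^o.\varphi\mid(i\blacktriangleright x)\varphi,$$

where $o\in O$ and $\psi$ is an LTL formula over $\mathit{AP}$. Quantifiers range over $o$-strategies, $(i\blacktriangleright x)$ binds agent $i$ to $x$, and $\psi$ is evaluated on the play from $s_0$ under the current bindings. We abbreviate $(1\blacktriangleright x_1)\cdots(n\blacktriangleright x_n)\psi$ by $\psi[\vec x]$. The formula $[i{=}\alpha]:=\mathsf X\langle i,\alpha\rangle$ says that $i$ plays $\alpha$ in the current step.

**Hyper Strategy Logic.** HyperSL combines atoms $\psi[\pi_k:\vec x_k]_{k=1}^m$ using $\land$, $\lor$, and quantifiers over arbitrary strategies. In an atom, $\pi_k$ is the play of the profile $\vec x_k$, and $\psi$ is an LTL formula over indexed propositions $a_{\pi_k}$. For $m=1$, we again write $\psi[\vec x]$. In both logics we negate state formulas freely, since negations can be pushed into the LTL formulas.

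**Definition 2.** For $C\subseteq\mathit{Agts}$, the fragment HyperSL$[C]$ is the closure under Boolean connectives and quantifiers of the atoms $(\mathit{sync}_C\land\psi)[\pi_k:\vec x_k]_{k=1}^m$, where

$$\mathit{sync}_C:=\mathsf G\bigwedge_{k\le m,\ i\in C,\ \alpha\in\mathbb A}\big([i{=}\alpha]_{\pi_1}\leftrightarrow[i{=}\alpha]_{\pi_k}\big).$$

In HyperSL$_2[C]$, we additionally require $m\le2$.

The guard is trivial if $m=1$ or $C=\emptyset$. In particular, HyperSL$[\emptyset]$ is HyperSL.

**Tree Logics.** The *tree* of $\mathcal G$ is $D^*$ with the prefix order $\preceq$ and one unary predicate for each proposition. The last profile of a non-empty history can be read from its label, so the successor functions $h\mapsto hd$ are first-order definable. We use three logics on this tree.

- SO is full second-order logic.
- MSO$[C]$ is monadic second-order logic with the additional relation $\sim_C$.
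- FS$[C]$ is first-order logic with $\sim_C$, quantifiers over strategies, and atoms $\mathit{con}_i(x,h)$.

The atom $\mathit{con}_i(x,h)$ says that $h$ is consistent with agent $i$ playing $x$, that is, $d(i)=x(g)$ for all $gd\preceq h$.

We write $\mathcal L\le\mathcal L'$ if every sentence of $\mathcal L$ has a counterpart in $\mathcal L'$ that holds in exactly the same CGSs. We write $\mathcal L\equiv\mathcal L'$ if both directions hold.

## 3 Encoding SL$_{ii}$ and HyperSL Into Tree Logics

In this section and the next, $O$ is admissible and $C=C(O)$. We begin with the easier direction.

**Translating Path Formulas.** A history $h$ lies on the play of $\vec x$ iff $\bigwedge_i\mathit{con}_i(x_i,h)$. The guard $\mathit{sync}_C$ holds iff every history on $\pi_1$ is $\sim_C$-related to a history on each $\pi_k$. Under this guard, we apply the standard first-order translation of LTL along $\pi_1$. At a history $h$, we translate $a_{\pi_k}$ as "the history on $\pi_k$ that is $\sim_C$-related to $h$ has label $a$".

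This translates HyperSL$[C]$ into FS$[C]$. It also handles the LTL formulas of SL$_{ii}[O]$, once we rename bound variables apart and keep track of the bindings.

**Enforcing Uniformity.** Let $o\in O$. Since $C\subseteq o$, we have $h\sim_o h'$ iff $h\sim_C h'$ and all $\sim_C$-related prefixes of $h$ and $h'$ have labels that look alike under $o$. We can thus write an FS$[C]$ formula $\mathit{uni}_o(x)$ stating that, for all agents $i,j$, histories $h,h'$, and profiles $d,d'$,

$$\mathit{con}_i(x,hd)\land\mathit{con}_j(x,h'd')\land h\sim_o h'\ \to\ d(i)=d'(j).$$

Every $o$-strategy satisfies $\mathit{uni}_o$. Conversely, let $f$ satisfy it, and let $R$ be the set of histories that are consistent with some agent playing $f$. Then $f$ is constant on the intersection of $R$ with each $\sim_o$-class, so some $o$-strategy $f'$ agrees with $f$ on $R$. By induction on $h$, we have $\mathit{con}_i(f,h)$ iff $\mathit{con}_i(f',h)$. Hence no FS$[C]$ formula distinguishes $f$ from $f'$, and we can translate quantifiers over $x^o$ by relativizing them to $\mathit{uni}_o$.

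Finally, a strategy is a partition of $D^*$ into $|\mathbb A|$ sets, from which $\mathit{con}_i$ is first-order definable. We have shown:

**Lemma 1.** *SL$_{ii}[O]\le$ FS$[C]$, HyperSL$[C]\le$ FS$[C]$, and FS$[C]\le$ MSO$[C]$.*

*Remark.* The formula $\mathit{uni}_o$ follows the formula $\mathit{ii}_o$ of Beutner and Finkbeiner (2025), which only checks the case $i=j$. For the arbitrary state equivalences considered there, the cases $i\ne j$ have to be added. Take two agents with actions $0,1$, let the state be the last profile, and let $o$ reveal its parity. Each agent can infer the other's action, so every strategy satisfies $\mathit{ii}_o$. Now let $f$ start with $0$ and respond differently to $(0,1)$ and $(1,0)$. No $o$-strategy does this, and a formula can test both responses by binding $f$ once to each agent.

## 4 Encoding Tree Logics Into SL$_{ii}$ and HyperSL

Let $\mathcal L$ be either SL$_{ii}[O]$ or HyperSL$_2[C]$. We show that FS$[C]\le\mathcal L$. Let $\Gamma=\mathbb A^C$. By admissibility, we may assume that agent $1$ is hidden and that some $o_1\in O$ contains $C\cup\{1\}$. We also fix a pure $o_0\in O$, which exists because $C\neq\mathit{Agts}$.

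**Reading a Strategy.** Let $f$ be a strategy, $i$ an agent, and $v$ a finite sequence of joint actions of the other agents. Exactly one history $h$ with $h|_{-i}=v$ is consistent with $i$ playing $f$. We set $f^i(v):=f(h)$. If $f$ is bound to agent $i$, then the resulting play depends on this binding only through $f^i$.

For each agent $i$, fix an agent $\bar\imath\ne i$, and define

$$\begin{aligned}\mathit{end}_j&:=[j{=}1]\land\mathsf X\mathsf G\,[j{=}0],\\ \mathit{read}_i^\alpha(x,\vec z)&:=\big(\mathsf F(\mathit{end}_{\bar\imath}\land[i{=}\alpha])\big)\big[\vec z[i\mapsto x]\big].\end{aligned}$$

Suppose that, in the play of $\vec z[i\mapsto x]$, the agents other than $i$ play $v$, then all play $1$, and then all play $0$ forever. Then $\mathit{end}_{\bar\imath}$ holds exactly at position $|v|$, and so

$$\mathit{read}_i^\alpha(x,\vec z)\text{ holds iff }x^i(v)=\alpha.\tag{1}$$

**Tables and Tracks.** Next, we isolate the behaviors that ignore the hidden agents.

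**Definition 3.** A *table* for a hidden agent $i$ is a strategy $u$ such that $u^i(v)=\hat u(v|_C)$ for some function $\hat u:\Gamma^*\to\mathbb A$. A *track* is a tuple of strategies for the public agents that produces the same word in $\Gamma^\omega$ against all strategies of the hidden agents.

In HyperSL$_2[C]$, a tuple $\vec w$ is a track iff

$$\forall\vec y,\vec y\,'.\ \mathit{sync}_C[\pi:(\vec w,\vec y),\ \pi':(\vec w,\vec y\,')],$$

where $\vec y$ and $\vec y\,'$ are strategies for the hidden agents. A strategy $x$ is a table for $i$ iff

$$\neg\exists\vec y,\vec y\,'.\ \Big(\mathit{sync}_C\land\mathsf F\bigvee_\alpha\big([i{=}\alpha]_\pi\land\neg[i{=}\alpha]_{\pi'}\big)\Big)\big[\pi:\vec y[i\mapsto x],\ \pi':\vec y\,'[i\mapsto x]\big].$$

Tables clearly satisfy this formula. If instead $v|_C=v'|_C$ and $x^i(v)\neq x^i(v')$, it is violated by oblivious opponents that play $v$ and $v'$, followed by zeros.

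In SL$_{ii}[O]$, the observation $C$ need not be available. We obtain it by intersecting the available observations. For any agent $i$, define

$$\begin{aligned}\mathit{eq}_i(x,y)&:=\forall(z_j^{o_0})_{j\ne i}.\ \bigwedge_\alpha\big(\mathit{read}_i^\alpha(x,\vec z)\leftrightarrow\mathit{read}_i^\alpha(y,\vec z)\big),\\ \mathit{pub}_i(x)&:=\bigwedge_{o\in O\text{ pure}}\exists y^o.\ \mathit{eq}_i(x,y).\end{aligned}$$

The formula $\mathit{eq}_i(x,y)$ holds iff $x^i=y^i$. Indeed, if $x^i=y^i$, the compared plays coincide. If $x^i(v)\ne y^i(v)$, we apply (1) with oblivious opponents.

Now assume $\mathit{pub}_i(x)$. For a pure $o$ and an $o$-strategy $y$, induction on $|v|$ shows that $y^i(v)$ depends only on $v|_{o\setminus\{i\}}$. Every hidden agent $j\neq i$ is missing from some pure $o\in O$, so changing the actions of $j$ in $v$ does not change $x^i(v)$. Doing this for one agent after another shows that $x^i(v)$ depends only on $v|_{C\setminus\{i\}}$.

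For hidden $i$, this means that $x$ is a table. If $\mathit{pub}_i(w_i)$ holds for all public $i$, then each public step is determined by the earlier public steps, so $\vec w$ is a track. Conversely, every $C$-strategy is an $o_0$-strategy that satisfies all formulas $\mathit{pub}_i$. Relativizing $o_0$-quantifiers to $\mathit{pub}_i$, and using $o_1$ for item (c), we obtain:

**Lemma 2.** *The logic $\mathcal L$ can quantify over*

*(a) for each hidden agent, a set of tables that realizes every function $\Gamma^*\to\mathbb A$;*

*(b) a set of tracks that realizes every word in $\Gamma^\omega$;*

*(c) a set of strategies that contains all $(C\cup\{1\})$-strategies.*

From now on, we only use these quantifiers, Boolean connectives, and formulas $\psi[\vec x]$. The construction is therefore the same for both choices of $\mathcal L$.

**Pointers.** A *pointer to $h$* is a profile $\vec z$ that consists of a track and one table for each hidden agent, and whose play is $h\,\mathbf 1\,\mathbf 0^\omega$. Among the profiles made of tracks and tables, the pointers are defined by $(\mathsf F\bigwedge_j\mathit{end}_j)[\vec z]$. Every pointer determines its history, and every history has a pointer.

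Suppose that we replace the strategy of a hidden agent $i$ in a pointer to $h$ by an arbitrary strategy $x$. The track keeps the public actions unchanged. The remaining tables therefore keep their actions too. By (1),

$$\mathit{read}_i^\alpha(x,\vec z)\text{ holds iff }x^i(h|_{-i})=\alpha.\tag{2}$$

In particular, $\mathcal L$ can evaluate $\hat u(h|_C)$ for any table $u$.

Let $\vec z$ and $\vec z\,'$ be pointers to $h$ and $h'$. Write $h\sqsubseteq h'$ if $h|_C$ is a prefix of $h'|_C$, and $h\sqsubset h'$ if it is a proper prefix. We define the relations of the tree as follows.

- The history $h$ has label $a$ iff $(\mathsf F(\mathit{end}_1\land a))[\vec z]$.
- For a table $u$ for agent $1$, the formula
$$\big([1{=}1]\ \mathsf U\ (\mathit{end}_2\land[1{=}1])\big)\big[\vec z\,'[1\mapsto u]\big]$$
says that $\hat u$ has value $1$ on all prefixes of $h'|_C$. Hence $h\sqsubseteq h'$ iff every such $u$ satisfies $\hat u(h|_C)=1$.
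- We have $h\sim_C h'$ iff $h\sqsubseteq h'$ and $h'\sqsubseteq h$.
- We have $h\preceq h'$ iff $h\sqsubseteq h'$ and $\hat z_i(g|_C)=\hat z'_i(g|_C)$ for all hidden $i$ and all $g\sqsubset h$. These values are the actions of $i$ in step $|g|$ of the two histories.

Equality of histories is $\preceq$ in both directions. This proves:

**Lemma 3.** *With histories represented by pointers, $\mathcal L$ can quantify over histories and define $=$, $\preceq$, $\sim_C$, the labels, and the statements $x^i(h|_{-i})=\alpha$ for hidden agents $i$.*

**One Hidden Agent.** Assume that $1$ is the only hidden agent. Then Lemma 2(c) lets us quantify over all strategies, and it remains to define $\mathit{con}_i(x,h)$. For $i=1$, it holds iff $d(1)=x^1(g|_{-1})$ for all $gd\preceq h$, which is definable by Lemma 3.

For a public agent $i$, we let agent $1$ report whether $x$ deviates from $h$. Let $\vec z$ be a pointer to $h$. By Lemmas 2 and 3, we can select a table $u$ for agent $1$ with

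$$\hat u(g|_C)=\begin{cases}\hat z_1(g|_C)&\text{if }g\sqsubset h,\\0&\text{if }h\sqsubseteq g,\\1&\text{otherwise.}\end{cases}$$

We claim that $\mathit{con}_i(x,h)$ holds iff $(\mathsf F\mathsf G\,[1{=}0])\big[\vec z[1\mapsto u,\ i\mapsto x]\big]$.

While this play is at a proper prefix of $h$, all agents other than $i$ continue along $h$. If $\mathit{con}_i(x,h)$ holds, the play thus reaches $h$, after which agent $1$ always plays $0$. Otherwise, agent $i$ deviates from $h$. Since $i$ is public, the public history becomes incomparable with $h|_C$, after which agent $1$ always plays $1$. This proves the claim.

**Lemma 4.** *If exactly one agent is hidden, then FS$[C]\le\mathcal L$.*

**Several Hidden Agents.** Now assume that agents $1$ and $2$ are both hidden. The set $O$ may offer no fully informed strategies, and some agents may never be observed. We compensate for this by storing information further down the tree.

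Call a history *thin* if all hidden agents other than $1$ only play $0$ in it. A strategy $y$ represents the set

$$\{h\text{ thin}\mid y^2(h|_{-2})=1\},$$

and membership in this set is definable by Lemma 3. A thin history is determined by its projection to $C\cup\{1\}$, and $2\notin C\cup\{1\}$. Every set of thin histories is therefore represented by a $(C\cup\{1\})$-strategy. By Lemma 2(c), $\mathcal L$ subsumes *thin MSO*, the variant of MSO$[C]$ whose set variables range over sets of thin histories.

To reach arbitrary sets, enumerate $D=\{e_0,\dots,e_{K-1}\}$. For $h=d_0\cdots d_{t-1}$, let $\iota(h)$ be the thin history of length $Kt$ in which

- the public agents play $h|_C$, followed by zeros, and
- for $j<K$ and $s<t$, agent $1$ plays $1$ in step $jt+s$ if $d_s=e_j$, and $0$ otherwise.

The actions of agent $1$ in $\iota(h)$ determine $h$, so $\iota$ is injective.

**Lemma 5.** *The relation $h'=\iota(h)$ is definable in thin MSO.*

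We prove this in Appendix A. We can now replace each set variable $X$ of MSO$[C]$ by a thin set variable $Y$, and each atom $h\in X$ by $\iota(h)\in Y$. As $\iota$ is injective, $\iota^{-1}(Y)$ ranges over all sets of histories. Hence MSO$[C]\le\mathcal L$. Together with Lemmas 1 and 4, this proves our main result.

**Theorem 1.** *Let $O$ be admissible and $C=C(O)$. Then*

$$\text{SL}_{ii}[O]\ \equiv\ \text{HyperSL}[C]\ \equiv\ \text{HyperSL}_2[C].$$

*If at least two agents are hidden, these logics are also equivalent to MSO$[C]$.*

**Example 1.** Let $n=3$. The observations $\{1,2\}$, $\{2,3\}$, and $\{1,3\}$ together capture HyperSL, although none of them is blind and none is perfect. If we drop $\{1,3\}$, agent $2$ becomes public and we obtain HyperSL$[\{2\}]$. We obtain the same logic from $\{2\}$ and $\{1,2,3\}$. We even obtain it from $\{2\}$ and $\{1,2\}$, under which no strategy ever sees agent $3$.

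**Encoding Size.** Each translation replaces quantifiers, atoms, and temporal operators by fixed formula patterns, without duplicating subformulas of the input. For a fixed signature, the translations of Theorem 1 are thus computable and of linear size. The constant factor depends on $|D|$ and $|\mathit{AP}|$, but not on the CGS.

## 5 Separation and Completeness

We now show that public actions do limit SL$_{ii}$, and determine its power when there are none.

**Splitting the Tree.** Fix $p\in P$. For $B\subseteq\mathit{Agts}$, the following HyperSL$[B]$ sentence states observational determinism from time $2$ on:

$$\mathit{det}_B:=\forall\vec x,\vec y.\ \neg\big(\mathit{sync}_B\land\mathsf X\mathsf X\mathsf F(p_\pi\land\neg p_{\pi'})\big)[\pi:\vec x,\ \pi':\vec y].$$

Let $O$ be any non-empty set of observations, and assume that there is an agent $i\in C(O)\setminus B$. Call a non-empty history *left* if the first action of $i$ is $0$, and *right* otherwise.

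For $k,\ell\ge2$, let $\mathcal G_{k,\ell}$ be a CGS with an empty initial label in which the propositions of $P$ hold exactly at the left histories of length $1$ or $k$ and at the right histories of length $\ell$. Its states need only store the side, a bounded counter, and the last profile.

If $k=\ell$, then $\mathit{det}_B$ holds. If $k\ne\ell$, it is violated by two plays that differ only in the first action of $i$.

No $o\in O$ relates a left history to a right one. A pure $o$ contains $i$, and any other $o$ sees a proposition of $P$ at time $1$. Consider the tree of $\mathcal G_{k,\ell}$, expanded by all relations $\sim_o$ with $o\in O$. It arises from the disjoint union of the root, the left part, and the right part by placing the root below all nodes, which is a quantifier-free definition. The left part depends only on $k$, and the right part only on $\ell$.

Let $\varphi$ be an SL$_{ii}[O]$ sentence. The construction of Section 3, with the relations $\sim_o$ taken as primitive, turns $\varphi$ into an MSO sentence over this expansion. Let $r$ be its quantifier rank. We use the composition theorem (Shelah 1975): the rank-$r$ MSO theory of a finite disjoint union, with a predicate for each part, is determined by the rank-$r$ theories of the parts.

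There are only finitely many rank-$r$ theories, so the left parts for some $k\ne k'$ have the same theory. Then $\varphi$ does not distinguish $\mathcal G_{k,k}$ from $\mathcal G_{k',k}$, whereas $\mathit{det}_B$ does.

**Theorem 2.** *If $C(O)\not\subseteq B$, then no SL$_{ii}[O]$ sentence is equivalent to $\mathit{det}_B$.*

For $C'\subseteq C$, the guard $\mathit{sync}_C$ implies $\mathit{sync}_{C'}$, so HyperSL$[C]\le$ HyperSL$[C']$. Theorems 1 and 2 therefore determine all inclusions between admissible sets.

**Corollary 1.** *For admissible $O$ and $O'$, we have SL$_{ii}[O]\le$ SL$_{ii}[O']$ iff $C(O')\subseteq C(O)$.*

**No Public Agents.** The relation $\sim_\emptyset$ is equality of length. Theorem 1, applied to $O=\{\emptyset,\mathit{Agts}\}$, shows that HyperSL is MSO with this relation. In Appendix B, we define a pairing function in that logic and derive the next result. A class of CGSs is *tree-invariant* if membership depends only on the labeled tree $D^*$. It is *analytical* if the set of codes of its members is definable in second-order arithmetic.

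**Theorem 3.** *HyperSL $\equiv$ SO. A class of CGSs is definable in HyperSL iff it is tree-invariant and analytical.*

In particular, a single sentence without nested state formulas can define any given decidable tree-invariant property of CGSs.

**Theorem 4.** *For every non-empty set $O$ of observations, SL$_{ii}[O]\le$ HyperSL. The two logics are equivalent iff*

*(a) every agent is missing from some pure observation in $O$, and*

*(b) some observation in $O$ contains an agent.*

*Proof.* For the inclusion, apply Theorem 1 to $O\cup\{\emptyset,\mathit{Agts}\}$. If (a) and (b) hold, then $O$ is admissible and $C(O)=\emptyset$, so Theorem 1 gives the equivalence. If (a) fails, we apply Theorem 2 with $B=\emptyset$.

Assume that (b) fails. For $k\ge1$, let $\mathcal H_k$ be a CGS with an empty initial label in which the propositions of $P$ hold exactly at time $k$. On $\mathcal H_k$, the $o$-strategies for $o\in O$ are exactly the oblivious ones, that is, words in $\mathbb A^\omega$. Any SL$_{ii}[O]$ sentence thus translates into an MSO formula over $(\mathbb N,<)$ with free variable $k$. Every set of numbers defined by such a formula is ultimately periodic (Büchi 1962). By Theorem 3, however, some HyperSL sentence holds in $\mathcal H_k$ iff $k$ is a square. ∎

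**The Standing Assumptions.** The equivalence fails if there is only one agent. An SL$_{ii}$ sentence is then a first-order sentence over plays with finitely many unary predicates and no equality. Its truth depends only on which combinations of these predicates are realized. For some $k\ne k'$, the left plays of $\mathcal G_{k,k}$ and $\mathcal G_{k',k}$ realize the same combinations, so $\mathit{det}_\emptyset$ is not expressible. Without action recording, the same argument applies to any number of agents, since we can let only one of them affect the transitions.

## 6 Related Work

Our starting point is the pair of encodings by Beutner and Finkbeiner (2025). Their translation from SL$_{ii}$ to HyperSL goes back to Beutner and Finkbeiner (2024) and underlies our formula $\mathit{uni}_o$. Their converse translation uses a self-composition with $|S|^m$ states for $m$ path variables. In our terms, its observations amount to pure observations that are non-empty and pairwise disjoint. For $m\geq2$, they therefore satisfy the conditions of Theorem 4. Our result shows that any observations satisfying these conditions suffice on the original action-recording system.

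The closest expressiveness result is due to Berthon, Maubert, and Murano (2016). They show that quantified CTL with imperfect information, under the tree semantics and with propositions for local states, equals MSO with the equal-level predicate. Their logic quantifies directly over labelings of the tree and nests state formulas, and their proof uses both the blind and the perfect observation. We assume none of these features, and we determine how the expressive power depends on the available observations. Our definition of $\sim_o$ in Section 3 follows theirs.

Coenen et al. (2019) relate hyperlogics without strategies to equal-level logics. The idea of finding a grid in a tree with equal level, on which our appendices build, is classical (see Läuchli and Savioz 1987). Bozzelli, Maubert, and Pinchinat (2015) compare knowledge and hyperproperties on unchanged Kripke structures and show that KCTL$^*$ and HyperCTL$^*$ are incomparable. Belardinelli et al. (2017) use public actions to obtain decidable model checking for an epistemic strategy logic.

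## 7 Conclusion

On action-recording systems with at least two agents and two actions, an admissible set of observations expresses exactly the HyperSL properties that compare executions with the same public actions. Only the common knowledge of the observations matters. Two questions remain. We do not know whether the characterization by MSO$[C]$ also holds when exactly one agent is hidden. We have also not treated observations that reveal an arbitrary function of the action profile, such as its parity.

## Appendix A: Thin Histories

**Lemma 5.** *The relation $h'=\iota(h)$ is definable in thin MSO.*

*Proof.* If $h$ is empty, we require that $h'$ is empty. Otherwise, let $t=|h|$ and $N=|h'|$. We first require that $h'$ is thin and that $h$ is $\sim_C$-related to a proper prefix of $h'$. This gives $1\le t<N$.

We identify each number $r<N$ with the prefix of $h'$ of length $r$. Order, successor, and the numbers $0$, $t$, and $N-1$ are then first-order definable. For any $g\sqsubseteq h'$, the relation $\sim_C$ matches the prefixes of $g$ with the equally long prefixes of $h'$. We can therefore refer in first-order logic to the profile in step $r$ of $g$. This applies in particular to $g=h$.

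For $r<s<N$, let $c(r,s)$ be the unique thin history $g\sim_C h'$ in which agent $1$ plays $1$ in steps $r$ and $s$, and $0$ in all other steps. The map $c$ is injective and first-order definable from $h'$. Consider the following condition on a set $Y$ of thin histories: for all $r<s<N$,

$$c(r,s)\in Y\iff(r=0\land s=t)\ \lor\ \big(r>0\land c(r-1,s-1)\in Y\big).$$

The set $\{c(r,r+t)\mid r+t<N\}$ satisfies it. By induction on $r$, every $Y$ that satisfies it contains $c(r,s)$ iff $s=r+t$. Hence the relation $s=r+t$ on numbers below $N$ is definable in thin MSO. By composition, so is $s=r+jt$ for each fixed $j<K$.

It remains to state three conditions:

- $N-1=(t-1)+(K-1)t$.
- The public agents play $0$ in all steps $r\ge t$ of $h'$.
- For each $j<K$ and all $s<t$, agent $1$ plays $1$ in step $s+jt$ of $h'$ if step $s$ of $h$ is $e_j$, and $0$ otherwise.

Together with the initial requirements, these say exactly that $h'=\iota(h)$. ∎

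## Appendix B: Second-Order Logic

**Theorem 3.** *HyperSL $\equiv$ SO. A class of CGSs is definable in HyperSL iff it is tree-invariant and analytical.*

*Proof.* By Theorem 1, HyperSL $\equiv$ MSO$[\emptyset]$. Two histories have equal length iff there is a bijection between their sets of prefixes, so MSO$[\emptyset]\le$ SO.

For the converse, apply the construction of Appendix A with $C=\emptyset$ and an existentially quantified, sufficiently long thin history $h'$. It shows that $|g''|=|g|+|g'|$ is definable in MSO$[\emptyset]$; the case of an empty summand is first-order. Using addition and equality of length, we can describe the history

$$\mathit{pair}(g,g'):=\mathbf 0^{|g|}\,\mathbf 1\,g\,g'$$

step by step, so the graph of $\mathit{pair}$ is definable. The function is injective because the first occurrence of $\mathbf 1$ determines $|g|$. Iterating it encodes tuples of any fixed length as single histories, and hence relations as sets. Thus SO $\le$ MSO$[\emptyset]$.

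Every SO-definable class is tree-invariant. It is also analytical, because the tree of a CGS is computable uniformly from its code.

Conversely, let $\mathcal K$ be tree-invariant and analytical. The branch $\mathbf 0^*$ is a definable copy of $(\mathbb N,<)$, on which SO defines addition and multiplication and thus interprets second-order arithmetic. The length-lexicographic order on $D^*$ is definable and has order type $\omega$. Its unique isomorphism $\nu$ onto $\mathbf 0^*$ is therefore SO-definable.

For each $a\in\mathit{AP}$, the relation "$e$ codes a CGS whose $m$-th history has label $a$" is computable, and hence arithmetical. We can thus state in SO that some number $e$ codes a member of $\mathcal K$ whose $\nu(h)$-th history has the same label as $h$, for all $h$. This sentence holds in $\mathcal G$ iff $\mathcal G$ has the same labeled tree as a member of $\mathcal K$. By tree-invariance, it defines $\mathcal K$. ∎
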